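# A Wiener barrier for learning bi-Lipschitz generative models from noisy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible generative models can be trained directly on noisy or incomplete measurements, in the hope of recovering the object distribution better than by training on reconstructed images. We determine the worst-case gain when only conditioning and signal power are constrained. Consider the $L$-bi-Lipschitz images of the standard Gaussian on $\mathbb R^n$ whose second-moment matrix is at most the identity. Polynomially many clean samples suffice to learn this class to any fixed per-pixel Wasserstein error $\eta$.

Suppose that $L$ is a sufficiently large constant, depending only on $\eta$, and that $n$ is large. We prove that for every fixed linear operator with white Gaussian noise, the minimax error is within $\eta$ of the single-image error of the Wiener filter. This holds for all dataset sizes between a polynomial in $n$ and $e^{cn}$, and training on Wiener reconstructions attains it. An exponential lower bound also holds for every measurement process whose information per pixel is bounded outside an exponentially unlikely event. The proofs construct bi-Lipschitz flows that imitate Shannon's random codes. These flows are not claimed to be small neural networks.

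## 1 Introduction

Generative models are used in imaging science as priors for reconstruction and uncertainty quantification. Invertible generative models (IGMs), or normalizing flows, provide both samples and densities. They are normally trained on clean objects, which many imaging systems cannot supply.

Ambient methods such as AmbientGAN (Bora et al., 2018) and AmbientFlow (Kelkar et al., 2024) instead fit the distribution of the measurements. Kelkar et al. report that AmbientFlow approximates the object distribution better than a dataset of individually restored images, with Wiener deconvolution among their baselines. Their theory shows that noise can be removed completely when the measurement distribution is known exactly. It leaves open how many measurements are needed before ambient training gains anything over restoration.

Classical lower bounds do not settle this. Gaussian deconvolution has logarithmic rates (Carroll & Hall, 1988; Fan, 1991), but these concern vanishing error in a fixed dimension. In imaging, the error per pixel is fixed and the number of pixels is large. Unstructured distributions cannot be learned in that regime even from clean data, whereas flows with bounded Lipschitz constants can. The question is whether such flows remain learnable under noise.

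This work shows that they do not, once the Lipschitz bound exceeds a constant, and identifies the error that remains. First, we construct flows with dimension-free bi-Lipschitz constants that behave like random codes of any prescribed rate. Second, we find the minimax error, up to an arbitrarily small constant, for flows of bounded power under any fixed linear operator with white Gaussian noise. From polynomial to exponential dataset sizes it equals the error of the Wiener filter. Finally, we obtain exponential lower bounds for random or nonlinear measurements of bounded information rate, and for the compressed sensing setting of AmbientFlow.

Section 2 gives the background, Section 3 the construction, and Section 4 its consequences. Section 5 discusses related work and limitations. All proofs are in the appendices.

## 2 Background

**Invertible generative models.** Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^n$. An IGM represents the law $G_\#\gamma$ of $G(z)$, where $z\sim\gamma$ and $G$ is a bijection of $\mathbb R^n$.

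**Definition 2.1.** The distribution $G_\#\gamma$ is an *$L$-flow* if $G$ and $G^{-1}$ are both $L$-Lipschitz. The class $\mathcal F_n(L)$ consists of the $L$-flows $q$ with $\mathbb E_q ff^\top\preceq I$.

**Linear measurements and reconstruction.** An object $f$ is observed as

$$g=Hf+\sigma w,\qquad H\in\mathbb R^{m\times n},\quad \sigma>0,\quad w\sim\mathcal N(0,I_m), \tag{1}$$

with $w$ independent of $f$. Its Wiener reconstruction is $H^\top(HH^\top+\sigma^2I)^{-1}g$. When $\mathbb E ff^\top=I$, the root-mean-squared error of this reconstruction per pixel is

$$\mathsf e_H=\Big[\tfrac1n\operatorname{tr}\,(I+\sigma^{-2}H^\top H)^{-1}\Big]^{1/2}.$$

**Recovery from the exact measurement distribution.** For invertible $H$, the law of $g$ determines the law of $f$ (Kelkar et al., 2024, Lemma 3.1). Their Theorem 3.2 treats operators with the restricted isometry property. It bounds the Wasserstein error of an exactly solved, sparsity-constrained AmbientFlow problem by a multiple of the deviations from sparsity. The noise level does not appear in that bound.

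## 3 Approach

**Notation.** Let $W_1$ be the Euclidean Wasserstein 1-distance, and let $\overline W=W_1/\sqrt n$ be its per-pixel version. Write $\mathrm{TV}$ for the largest difference between the probabilities of an event. An estimator is any measurable, possibly randomized, map from $D$ independent measurements to a distribution $\hat p$.

A *channel* $K$ is a Markov kernel from objects to measurements, and $Kq$ is the law of the measurement when $f\sim q$. Define

$$\omega_R(K,q)=\inf_Q\ \Pr_{f\sim q,\ g\sim K(\cdot\mid f)}\Big\{\frac{dK(\cdot\mid f)}{dQ}(g)>e^{nR}\Big\}.$$

The infimum is over probability measures $Q$ with respect to which $K$ has a jointly measurable density. It is set to one if there are none. Thus $\omega_R$ is the probability that a measurement conveys more than $R$ nats per pixel.

A random code of $e^{nR}$ independent Gaussian points has two classical properties. Every fixed distribution is at per-pixel distance at least about $e^{-R}$ from it. Yet it looks Gaussian through any channel of rate below $R$. The code itself is discrete and cannot be learned from polynomially many clean samples. The following theorem shows that a flow can have both properties.

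**Theorem 3.1.** *For every $R>0$ and $\eta\in(0,1)$ there are $L,c,n_0>0$ such that, for each $n\ge n_0$, there is a random $L$-flow $\mu$ on $\mathbb R^n$ with the following properties.*

1. *Every realization satisfies $\|\mathbb E_\mu f\|\le\eta$ and $\mathbb E_\mu ff^\top\preceq(1+\eta)I$.*
2. *For every fixed distribution $p$,*
$$\mathbb E\,\big(e^{-R}-\overline W(p,\mu)\big)_+\le\eta.$$
3. *For every fixed channel $K$,*
$$\mathbb E\,\mathrm{TV}(K\mu,K\gamma)\le\omega_R(K,\gamma)+e^{-cn}.$$

The proof, in Appendix A, has three steps.

First, the code is replaced by the image of a sphere of dimension about $2\varepsilon n$ under a random polynomial map of large constant degree $r$. This manifold acts as a code of rate about $\varepsilon\log r$.

Second, the manifold is deformed to a round sphere through uniformly regular embeddings. Following the deformation with a differential equation shows that a thin Gaussian tube around the manifold is a flow, up to exponentially small error.

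Third, the low-order moments of the tube are corrected. They differ from Gaussian moments by inverse-polynomial amounts, which polynomially many measurements could detect. Reweighting the tube by a factor $1+O(1/n)$ cancels these differences up to a degree proportional to $n$.

## 4 Results

For model (1), define the minimax error

$$\mathcal R_D=\inf_{\hat p}\ \sup_{q\in\mathcal F_n(L)}\mathbb E\,\overline W(\hat p,q).$$

The estimator knows $H$, $\sigma$ and $L$, and has unlimited computation.

**Theorem 4.1.** *Fix $\eta\in(0,1)$.*

*(a) There are $L_0,c,n_0>0$, depending only on $\eta$, such that for all $L\ge L_0$, $n\ge n_0$, $H$ and $\sigma>0$,*

$$\mathcal R_D\ge\mathsf e_H-\eta\qquad\text{whenever } D\le e^{cn}.$$

*(b) Let $L\ge1$, $n\ge2$ and $D\ge n^{CL^2/\eta^2}$, where $C$ is an absolute constant. There is an estimator whose expected error on $\mathcal F_n(L)$ is at most $\eta$ when it is given $D$ clean objects. When it is given $D$ Wiener reconstructions instead, its expected error is at most $\mathsf e_H+\eta$.*

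*(c) If $H^\top H\succeq(\sigma/\kappa)^2I$, then $\mathcal R_D\le\eta$ for $D\ge e^{Cn}$, where $C=C(L,\eta,\kappa)$.*

For fixed $L\ge L_0$ and large $n$, parts (a) and (b) give

$$|\mathcal R_D-\mathsf e_H|\le\eta\qquad\text{for all }\quad n^{CL^2/\eta^2}\le D\le e^{cn}.$$

Throughout this range, no ambient method improves on training on Wiener reconstructions by more than $2\eta$ in the worst case.

For example, take $H=I$ and $\sigma=1$. Every distribution is then identifiable, but the minimax error stays within $\eta$ of $1/\sqrt2$. For small $\eta$, reaching error $\eta$ takes $e^{\Theta(n)}$ noisy images and only $n^{O(1)}$ clean ones. Part (a) is the main assertion. Parts (b) and (c) use standard arguments and show that its constant and its exponential order are correct.

The obstruction is not specific to a fixed operator or to a Gaussian reference distribution.

**Theorem 4.2.** *Let $R,\eta,L,c,n_0$ be as in Theorem 3.1, and let $q_0=(G_0)_\#\gamma$ be any $L'$-flow in dimension $n\ge n_0$. There is a family $\mathcal Q$ of $LL'$-flows such that, for every channel $K$ and every estimator,*

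$$\sup_{q\in\mathcal Q}\mathbb E\,\overline W(\hat p,q)\ \ge\ \frac1{L'}\Big[e^{-R}-\eta-D\big(\omega_R(K,q_0)+e^{-cn}\big)\Big].$$

Two cases show its scope.

- If a measurement is stored in $bn$ bits, take $Q$ uniform. Then $\omega_R=0$ for $R=b\log2$, whatever the imaging physics.
- Suppose that $H$ in (1) is redrawn independently for each object, with $\|H\|\le1$ and $m\le n$. This includes noisy random masks and projections. Suppose also that $\|G_0(0)\|\le L'\sqrt n$, and put $B=3L'+2\sigma$. Then $\|g\|\le B\sqrt n$ except with probability $2e^{-n/2}$. For the measurement $(H,g)$, take $Q=\mathrm{Law}(H)\otimes\mathcal N(0,B^2I_m)$. This gives $\omega_R\le2e^{-n/2}$ for $R=\log(B/\sigma)+\frac12$.

In both cases, exponentially many measurements are needed to go below a constant per-pixel error. The same holds in the compressed sensing setting, with the sparsity level in place of the dimension.

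**Corollary 4.3.** *Let $\eta,L_0,c,n_0$ be as in Theorem 4.1(a), and let $n_0\le k\le n$. Suppose that $\|Hv\|^2\le2\|v\|^2$ for all $k$-sparse $v$, as the restricted isometry property implies. Fix any $\vartheta>0$. Consider the laws $q$ of $(x,\vartheta z')$, where the law of $x$ is in $\mathcal F_k(L_0)$ and $z'\sim\mathcal N(0,I_{n-k})$ is independent of $x$. Every estimator with $D\le e^{ck}$ measurements from (1) satisfies*

$$\sup_q\mathbb E\,W_1(\hat p,q)\ge\sqrt k\,\Big(\frac{\sigma}{\sqrt{\sigma^2+2}}-\eta\Big).$$

These laws are IGMs within $W_1$-distance $\vartheta\sqrt n$ of $k$-sparse distributions. The infinite-data bound for AmbientFlow can be made to vanish as $\vartheta\to0$. The lower bound does not depend on $\vartheta$.

## 5 Discussion and conclusion

Invertibility and dimension-free conditioning are enough for learning from clean data. Under measurement noise they guarantee nothing beyond linear restoration until the dataset is exponentially large. This is consistent with the experiments of Kelkar et al., but a proof of such gains must use further properties of the objects or the architecture.

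Lu et al. (2025) explain the difficulty of training on noisy images through univariate logarithmic rates. Daras et al. (2025) obtain costs exponential in the number of components of a Gaussian mixture. Romanov et al. (2022) relate the estimation of mixtures with random centers to channel capacity. Chen et al. (2022) prove statistical-query lower bounds for learning generators from clean data. The separation proved here is information-theoretic and exponential in the dimension. It holds at fixed accuracy, for a class that is learnable from polynomially many clean samples.

The closest positive result is due to Baliga (2026), for densities with bounded log-density Hessian and bounded posterior covariance at every Gaussian noise level. In that class, moments up to degree $j$ determine the law to squared Wasserstein error $O(n/j^3)$, and learning from noisy samples is possible at the clean rates. Theorem 4.1 shows that the latter conclusion fails for bi-Lipschitz flows. Baliga's lower bounds also use random polynomial fields and moment corrections, as scalar perturbations of a Gaussian density. Here the field is a vector-valued embedding.

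Several tools are borrowed. Part 3 of Theorem 3.1 has the form of the soft-covering lemma (Wyner, 1975; Han & Verdú, 1993) and uses the same truncation. The conditional-mean velocity field is that of stochastic interpolants and flow matching (Albergo & Vanden-Eijnden, 2023; Lipman et al., 2023). Lemma A.6 is the heat-flow construction of Kim & Milman (2012), applied to Lipschitz perturbations as in Fathi et al. (2024). The upper bounds use minimum-distance selection in the manner of Yatracos (1985).

The results have three limitations. The constants $L_0$ and $n_0$ are very large, and nothing is proved for $L$ close to one. The hard flows are not shown to be computable by small networks. The estimators in the upper bounds are not computationally efficient.

## Appendix A: Theoretical analysis for Section 3

**Notation and standard facts.** Let $h_\beta$ be the orthonormal Hermite polynomials for $\gamma$. For $F\in L^2(\gamma)$, let $F_j$ be its component of degree $j$, and put $F_{>t}=F-\sum_{j\le t}F_j$. Function norms refer to $\gamma$. We use the following facts (Janson, 1997; Bakry et al., 2014).

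- **(F1)** A $\Lambda$-Lipschitz function of $w\sim\gamma$ is $\Lambda$-subgaussian about its mean. In particular, $\Pr(\|w\|>2\sqrt n)\le e^{-n/2}$.
- **(F2)** If $x,x'\sim\gamma$ are jointly Gaussian with cross-covariance $\rho I$, then $\mathbb EF(x)F(x')=\sum_j\rho^j\|F_j\|_2^2$. Also, $\|\nabla F\|_2^2=\sum_jj\|F_j\|_2^2$.
- **(F3)** For $0<\rho<1$, hypercontractivity gives $\rho^j\|F_j\|_2^2\le\|F\|_{1+\rho}^2$. Mehler's formula gives
$$\sum_\beta\rho^{|\beta|}h_\beta(w)^2=(1-\rho^2)^{-n/2}e^{\rho\|w\|^2/(1+\rho)}.$$
- **(F4)** Let a probability measure on an interval or a geodesically convex spherical cap have density proportional to $e^{-\Psi}$. If $\Psi''\ge\kappa>0$ along unit-speed geodesics, then every 1-Lipschitz function has variance at most $1/\kappa$. For domains with boundary, see Kolesnikov & Milman (2017).

Constants $c,C$ depend only on $R$ and $\eta$ and may change between lines. The dimension $n$ is sufficiently large. We prove part 2 of Theorem 3.1 with $10\eta$ in place of $\eta$, which suffices.

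### A.1 The random manifold

Choose $\varepsilon\in(0,1/20)$ so small that

$$\varepsilon\log(54/\eta^2)\le\eta/2,\qquad \varepsilon e^{R/\varepsilon}\ge4e^{2R}.$$

Set

$$d=\lceil\varepsilon n\rceil,\qquad \ell=2d+1\le n/8,\qquad s=\lceil e^{(R+\eta)/\varepsilon}\rceil,\qquad r=2s+1.$$

Let $\mathbb S$ be the unit sphere in $\mathbb R^\ell$, and let $\mathbb E_u$ denote the uniform average over it. Let $A$ be an $n\times\ell^r$ matrix of independent standard Gaussians, and put

$$P(u)=Au^{\otimes r},\qquad u\in\mathbb S.$$

For fixed $u,u'$, the vectors $P(u)$ and $P(u')$ are standard Gaussian with cross-covariance $\langle u,u'\rangle^rI$.

Let $m_j=\mathbb E_{u,u'}\langle u,u'\rangle^{rj}\ge0$. For each integer $p\le rj/2$,

$$m_j\le\mathbb E\langle u,u'\rangle^{2p}=\prod_{i=0}^{p-1}\frac{i+1/2}{i+d+1/2}\le\binom{p+d}{d}^{-1}.$$

For $j\le d$, Vandermonde's identity gives $\binom{sj+d}{d}\ge\binom{sj}{j}\binom dj\ge(sd/j)^j$. Taking $p=4j$, $p=sj$ and $p=sd$ therefore yields

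$$m_j\le\Big(\frac{4j}d\Big)^{4j},\qquad m_j\le\Big(\frac j{sd}\Big)^j\ \ (j\le d),\qquad m_j\le s^{-d}\le e^{-n(R+\eta)}\ \ (j\ge d). \tag{2}$$

**Lemma A.1.** *If $F$ is Borel with $0\le F\le e^{nR}$, then for every integer $t\ge0$,*

$$\mathbb E_A\big|\mathbb E_uF_{>t}(P(u))\big|\le(2^{-t}+e^{-\eta n/2})\max(1,\|F\|_1).$$

*Proof.* By scaling, assume $\|F\|_1\le1$. By (F2), the second moment of $\mathbb E_uF_{>t}(P(u))$ is $\sum_{j>t}m_j\|F_j\|_2^2$.

We have $\|F\|_{1+\rho}\le e^{\rho nR}$. For $1\le j\le d$, (F3) with $\rho=j/n$ gives $\|F_j\|_2^2\le(e^{2R}n/j)^j$. By (2),

$$m_j\|F_j\|_2^2\le\big(e^{2R}/(s\varepsilon)\big)^j\le4^{-j}.$$

The terms with $j>d$ sum to at most $e^{-n(R+\eta)}\|F\|_2^2\le e^{-\eta n}$. The second moment is thus at most $4^{-t}+e^{-\eta n}$. ∎

The low-order moments of the manifold are recorded by the polynomials

$$a_j=\sum_{|\beta|=j}\big(\mathbb E_uh_\beta(P(u))\big)h_\beta,\qquad a_0=1.$$

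Let $A'$ consist of the last $n-\ell$ rows of $A$.

**Lemma A.2.** *There are $c_0,C_0>0$ such that the following hold together, on an event $\mathcal E$ of probability at least $1/2$.*

*(a) $\|A(v_1\otimes\dots\otimes v_r)\|\le C_0\sqrt n$ for all unit vectors $v_i$.*

*(b) $\|A'(u^{\otimes r}-u'^{\otimes r})\|\ge c_0\sqrt n\,\|u-u'\|$ for all $u,u'\in\mathbb S$.*

*(c) $\|a_j\|_2\le(C_0j/n)^{3j/2}$ for $1\le j\le n$.*

*Proof.* (a) The supremum of $\langle v_0,A(v_1\otimes\dots\otimes v_r)\rangle$ over unit vectors is at most twice its maximum over $1/(2r+2)$-nets. That maximum involves at most $(4r+5)^{(r+1)n}$ standard Gaussians. So (a) fails with probability at most $e^{-n}$ when $C_0$ is large.

(c) By (F2) and (2),

$$\mathbb E\|a_j\|_2^2=\binom{n+j-1}{j}m_j\le\Big(\frac{2en}j\Big)^j\Big(\frac{4j}{\varepsilon n}\Big)^{4j}\le(Cj/n)^{3j}.$$

Apply Markov's inequality with factor $4^j$. The failure probabilities sum to at most $1/3$.

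(b) For $u\ne u'$, put $v=(u-u')/\|u-u'\|$ and $\rho=\langle u,u'\rangle$. The tensor

$$T=\frac{u^{\otimes r}-u'^{\otimes r}}{\|u-u'\|}=\sum_{i=0}^{r-1}u^{\otimes i}\otimes v\otimes u'^{\otimes(r-1-i)}$$

has squared norm $(1-\rho^r)/(1-\rho)\ge1/2$, because $r$ is odd. Bounding the Gaussian density by its maximum gives

$$\Pr(\|A'T\|\le2c_0\sqrt n)\le(Cc_0)^{n-\ell}.$$

The set of these triples $(u,u',v)$ contains a $\delta$-net, for the maximum of the three distances, of size at most $(3/\delta)^{3\ell}$. Under (a), passing to the net changes $A'T$ by at most $r^2C_0\delta\sqrt n$. Take $\delta=c_0/(r^2C_0)$. The probability that (a) holds and (b) fails is then at most

$$(3r^2C_0/c_0)^{3n/8}(Cc_0)^{7n/8},$$

which is at most $e^{-n}$ for small $c_0$. ∎

### A.2 Transport onto a tube around the manifold

Fix $A\in\mathcal E$ throughout Sections A.2 and A.3. Let $\tau\le\min(\eta,1/2)$ be a positive constant, chosen in Lemma A.3, and put $\alpha=\sqrt{1-\tau^2}$. Define

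$$\nu=\mathrm{Law}\big(\alpha P(u)+\tau w\big),$$

where $u$ is uniform on $\mathbb S$ and $w\sim\gamma$ is independent of $u$.

Let $J$ embed $\mathbb R^\ell$ as the first $\ell$ coordinates of $\mathbb R^n$, and set

$$P_\lambda(u)=\begin{cases}\alpha\lambda\sqrt n\,Ju,&0\le\lambda\le1,\\ \alpha\big[(2-\lambda)\sqrt n\,Ju+(\lambda-1)P(u)\big],&1\le\lambda\le2.\end{cases}$$

By Lemma A.2(a), the maps $P_\lambda$ and $\partial_\lambda P_\lambda$, and their first two derivatives along unit-speed geodesics, have norm at most $C_1\sqrt n$.

Let $\lambda=1+y$ with $y\in[0,1]$. Projecting on the last $n-\ell$ coordinates and using the triangle inequality give, respectively, the two lower bounds in

$$\frac{\|P_\lambda(u)-P_\lambda(u')\|}{\alpha\sqrt n\,\|u-u'\|}\ge\max\{yc_0,\ 1-y-yrC_0\}.$$

The right side is bounded away from zero. Hence, in terms of geodesic distance,

$$\|P_\lambda(u)-P_\lambda(u')\|\ge c_1\sqrt n\ \mathrm{dist}(u,u'),\qquad1\le\lambda\le2. \tag{3}$$

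The constants $c_1\le C_1$ do not depend on $\tau$.

Let $\pi_{\lambda,x}$ be the conditional law of $u$ given $P_\lambda(u)+\tau w=x$. Its density is proportional to $e^{-\Psi}$, where $\Psi(u)=\|x-P_\lambda(u)\|^2/(2\tau^2)$. Let $\Delta_\lambda(x)$ be the distance from $x$ to $P_\lambda(\mathbb S)$.

**Lemma A.3.** *Let $\tau$ be a sufficiently small constant, let $\Delta_\lambda(x)\le4\tau\sqrt n$, and let $\varphi$ be 1-Lipschitz on $\mathbb S$. If $\lambda<1$, assume also that $\varphi$ is linear. Then $\mathrm{Var}_{\pi_{\lambda,x}}\varphi\le C/n$.*

*Proof.* Suppose that $\lambda<1$. After a rotation, the density is proportional to $e^{yu_1}$ for some $y$. By symmetry the covariance is diagonal, and $\mathbb Eu_i^2\le1/(\ell-1)$ for $i>1$. The coordinate $u_1$ has density proportional to $e^{yu_1}(1-u_1^2)^{(\ell-3)/2}$. By (F4), its variance is at most $1/(\ell-3)$. This proves the first case.

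Suppose that $\lambda\ge1$. Choose $u_0$ with $\|x-P_\lambda(u_0)\|\le4\tau\sqrt n$. Let $\mathcal C$ be the cap about $u_0$ of radius $\delta=c_1^2/(4C_1^2)$. Along a unit-speed geodesic in $\mathcal C$,

$$\tau^2\Psi''=\|P_\lambda'\|^2-\langle x-P_\lambda,P_\lambda''\rangle\ge c_1^2n-(4\tau+C_1\delta)C_1n\ge c_1^2n/2$$

for small $\tau$. By (F4), the variance of $\varphi$ conditional on $\mathcal C$ is at most $C/n$.

Outside $\mathcal C$, (3) gives $\Psi\ge(c_1\delta-4\tau)^2n/(2\tau^2)$. On the cap of radius $\tau$ about $u_0$, we have $\Psi\le(4+C_1)^2n/2$. That cap has uniform measure at least $(\tau/5)^n$. Therefore

$$\pi_{\lambda,x}(\mathcal C^c)\le(5/\tau)^n\exp\Big(\frac{(4+C_1)^2n}2-\frac{(c_1\delta-4\tau)^2n}{2\tau^2}\Big)\le e^{-n}$$

for small $\tau$. The oscillation of $\varphi$ is bounded, so the complement of $\mathcal C$ adds at most $Ce^{-n}$ to the variance. ∎

**Lemma A.4.** *There are a $C$-bi-Lipschitz bijection $S$ of $\mathbb R^n$ and a coupling of $z\sim\gamma$ with $X\sim\nu$ such that*

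$$\Pr(S(z)\ne X)\le Ce^{-n/2},\qquad\|S(z)-X\|\le C\sqrt n.$$

*Proof.* Define $v_\lambda(x)=\int\partial_\lambda P_\lambda\,d\pi_{\lambda,x}$. Then $\|v_\lambda\|\le C\sqrt n$, and

$$\nabla v_\lambda(x)=\tau^{-2}\,\mathrm{Cov}_{\pi_{\lambda,x}}(\partial_\lambda P_\lambda,P_\lambda).$$

This matrix has operator norm at most $Cn$ everywhere. By Lemma A.3 and Cauchy–Schwarz, its norm is at most $C$ where $\Delta_\lambda\le4\tau\sqrt n$.

The law of $P_\lambda(u)+\tau w$ solves the continuity equation with velocity $v_\lambda$. Since this field is bounded and Lipschitz, the solution of

$$\dot Y_\lambda=v_\lambda(Y_\lambda),\qquad Y_0=\tau z$$

has that law at every time. Put $X=Y_2$.

Now let

$$\chi_\lambda=\min\big\{1,\ (4-\Delta_\lambda/(\tau\sqrt n))_+\big\}.$$

This cutoff is $1/(\tau\sqrt n)$-Lipschitz, so $\chi_\lambda v_\lambda$ is globally $C$-Lipschitz. Let $S(z)$ be the position at time 2 of the trajectory of $\chi_\lambda v_\lambda$ started at $\tau z$. Grönwall's inequality, in both time directions, shows that $S$ is a $C$-bi-Lipschitz bijection. The speed bound gives $\|S(z)-X\|\le C\sqrt n$.

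At each fixed time, (F1) gives $\Pr(\Delta_\lambda(Y_\lambda)>2\tau\sqrt n)\le e^{-n/2}$. The function $\lambda\mapsto\Delta_\lambda(Y_\lambda)$ is $C\sqrt n$-Lipschitz. A union bound over a grid with a constant number of times shows that it stays below $3\tau\sqrt n$, except with probability $Ce^{-n/2}$. On that event $\chi_\lambda(Y_\lambda)=1$ at all times, and the two trajectories coincide. ∎

### A.3 Cancelling the low-order moments

**Lemma A.5.** *Let $t=\lfloor c_2n\rfloor$ for a sufficiently small constant $c_2>0$, and let $a=\sum_{j\le t}a_j$. There is a $C/n$-Lipschitz function $\tilde b$ with*

$$|\tilde b-1|\le C/n,\qquad\Big|\int\tilde b\,d\gamma-1\Big|\le4e^{-n/4},$$

*and with the following property. The image of the signed measure $a(x)\tilde b(w)\,\gamma(dx)\gamma(dw)$ under $(x,w)\mapsto\alpha x+\tau w$ is within $e^{-cn}$ of $\gamma$ in total variation norm.*

*Proof.* For a polynomial $F$, let

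$$F^\sharp(\xi)=\int F(x)\,e^{\langle\xi,x\rangle-\|\xi\|^2/2}\,\gamma(dx),$$

so that $h_\beta^\sharp=\xi^\beta/\sqrt{\beta!}$. For a homogeneous polynomial $U$, let $|U|$ be the Frobenius norm of its symmetric coefficient tensor. Then $\|F_j\|_2=\sqrt{j!}\,|F_j^\sharp|$. Also $|UV|\le|U||V|$, because symmetrization is a contraction.

Put $U_j=a_j^\sharp$. Lemma A.2(c) and $j^j\le e^jj!$ give

$$|U_j|\le j!\,\kappa^j,\qquad\kappa=(eC_0/n)^{3/2}.$$

Invert the series $\sum_j U_j$ up to degree $t$ by setting $V_0=1$ and $V_j=-\sum_{i=1}^jU_iV_{j-i}$. By induction,

$$|V_j|\le\sum_{i=1}^ji!\,(j-i)!\,\kappa^i(2\kappa)^{j-i}\le j!\,(2\kappa)^j. \tag{4}$$

Define $b=\sum_{j\le t}b_j$ by $b_j^\sharp=(\alpha/\tau)^jV_j$. Then $b_0=1$, and $\|b_j\|_2\le(Cj/n)^{3j/2}$ for $j\ge1$. For small $c_2$, both $\|a\|_2$ and $\|b\|_2$ are at most 2.

*Cancellation.* Under $\gamma\otimes\gamma$, the vector $\alpha x+\tau w$ has law $\gamma$. The image of $a(x)b(w)\,\gamma(dx)\gamma(dw)$ therefore has the polynomial density

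$$\psi=\mathbb E[a(x)b(w)\mid\alpha x+\tau w=\cdot\,]$$

with respect to $\gamma$. Since $\alpha^2+\tau^2=1$,

$$\psi^\sharp(\xi)=a^\sharp(\alpha\xi)\,b^\sharp(\tau\xi)=\Big(\sum_{j\le t}U_j(\alpha\xi)\Big)\Big(\sum_{j\le t}V_j(\alpha\xi)\Big).$$

The terms of degrees $1,\dots,t$ vanish. The term of degree $j\in(t,2t]$ is bounded by the sum in (4). For small $c_2$, it follows that

$$\|\psi-1\|_2\le\sum_{t<j\le2t}(2\kappa j^{3/2})^j\le2^{-t}.$$

*Pointwise control.* Let $\|w\|\le2\sqrt n$ and $1\le j\le n/2$. Mehler's formula with $\rho=j/n$ gives $\sum_{|\beta|\le j}h_\beta(w)^2\le(e^5n/j)^j$. Every polynomial $F$ of degree at most $j$ thus satisfies

$$|F(w)|\le(e^5n/j)^{j/2}\|F\|_2.$$

Apply this to $b_j$ and to its directional derivatives, whose $L^2$ norms are at most $\sqrt j\,\|b_j\|_2$. On this ball we obtain

$$|b-1|+\|\nabla b\|\le\sum_{j=1}^t2\sqrt j\,(Cj/n)^j\le C'/n,$$

provided that $Cc_2\le1/2$.

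Let $\tilde b$ be $b$ composed with the Euclidean projection onto the ball. It has the stated pointwise and Lipschitz bounds. By Cauchy–Schwarz and (F1), $\|b-\tilde b\|_1\le4e^{-n/4}$. This bounds $|\int\tilde b\,d\gamma-1|$. Finally, replacing $b$ by $\tilde b$ changes the signed measure by at most $\|a\|_1\|b-\tilde b\|_1\le8e^{-n/4}$. ∎

**Lemma A.6.** *If $\varphi:\mathbb R^n\to[1/2,3/2]$ is $\Lambda$-Lipschitz, then the probability measure proportional to $\varphi\gamma$ is an $e^{2\Lambda+2\Lambda^2}$-flow.*

*Proof.* For $\lambda>0$, let $\varphi_\lambda(x)=\mathbb E\varphi(e^{-\lambda}x+\sqrt{1-e^{-2\lambda}}\,w)$. Differentiation and Gaussian integration by parts give

$$\|\nabla\varphi_\lambda\|\le\Lambda e^{-\lambda},\qquad\|\nabla^2\varphi_\lambda\|\le\frac{\Lambda e^{-2\lambda}}{\sqrt{1-e^{-2\lambda}}}.$$

The measures $\varphi_\lambda\gamma$ solve the continuity equation with velocity $-\nabla\log\varphi_\lambda$. This velocity is bounded by $2\Lambda e^{-\lambda}$. Its Lipschitz constant has integral at most $2\Lambda+2\Lambda^2$ over $(0,\infty)$. Its flow therefore converges to an $e^{2\Lambda+2\Lambda^2}$-bi-Lipschitz bijection. Since $\varphi_\lambda$ tends to a constant, this bijection sends the normalized measure $\varphi\gamma$ to $\gamma$. Its inverse is the required map. ∎

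### A.4 Proof of Theorem 3.1

Draw $A$ conditionally on $\mathcal E$. This conditioning at most doubles the expectation of any nonnegative function of $A$.

**The flow.** Let $\tilde\nu$ be the image of $\tilde b(w)\,du\,\gamma(dw)$ under $(u,w)\mapsto\alpha P(u)+\tau w$. Then $\tilde\nu=\varrho\nu$, where

$$\varrho(x)=\int\tilde b\Big(\frac{x-\alpha P(u)}\tau\Big)\,\pi_{2,x}(du)=1+O(1/n).$$

The integrand is $C/n$-Lipschitz in $x$. Differentiating the measure $\pi_{2,x}$ contributes $\tau^{-2}\mathrm{Cov}(\tilde b,\alpha P)$, whose norm is at most $C/\sqrt n$. Hence $\varrho$ is globally $C$-Lipschitz.

Define $\mu$ as the probability measure proportional to $\varrho\cdot S_\#\gamma$. It is the image under $S$ of the normalized measure $(\varrho\circ S)\gamma$. By Lemmas A.4 and A.6, it is an $L$-flow with $L=L(R,\eta)$. By Lemma A.4 and the bound on $\int\tilde b\,d\gamma$, its distance from $\tilde\nu$ in total variation norm is

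$$\|\mu-\tilde\nu\|\le Ce^{-n/4}. \tag{5}$$

**Part 1.** By Lemma A.2(c) for $j=1,2$, the mean of $\nu$ has norm $o(1)$. Its second-moment matrix is $I+o(1)$ in operator norm. The coupling in Lemma A.4 has $L^2$ cost at most $C\sqrt n\,e^{-n/4}$, so the same statements hold for $S_\#\gamma$. They pass to $\mu$, whose density with respect to $S_\#\gamma$ is $1+O(1/n)$. The same two comparisons give $\overline W(\mu,\nu)=o(1)$. All these estimates are uniform on $\mathcal E$.

**Part 2.** In this paragraph and the next two, $A$ is unconditioned. Let $\mathcal N$ be a deterministic $\eta/\sqrt r$-net of $\mathbb S$ with at most $(3\sqrt r/\eta)^\ell$ points. Since $r\le6e^{(R+\eta)/\varepsilon}$,

$$\log|\mathcal N|\le\Big(\varepsilon n+\frac32\Big)\Big(\frac{R+\eta}\varepsilon+\log\frac{54}{\eta^2}\Big)\le n(R+2\eta).$$

Let $\bar u$ be the net point nearest to $u$. Then

$$\mathbb E_A\|P(u)-P(\bar u)\|^2=2n(1-\langle u,\bar u\rangle^r)\le nr\|u-\bar u\|^2\le\eta^2n.$$

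Put $\theta=e^{-R-3\eta}$. Call $y\ne0$ *bad* if its angle with some point of $P(\mathcal N)$ has sine at most $\theta$. For one net point, the squared sine has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. Thus

$$\Pr_A(y\text{ is bad})\le|\mathcal N|\,\theta^{n-1}\le e^{-\eta n}/\theta.$$

If $y$ is zero or not bad, then $\|P(\bar u)-y\|\ge\theta\|P(\bar u)\|$ for every $u$.

Any coupling of $p$ and $\nu$ extends to a joint law of $(y,u,w)$. The triangle inequality then gives $\overline W(p,\nu)\ge\theta-\Xi$, where

$$\Xi=p(\text{bad})+\frac1{\sqrt n}\,\mathbb E_{u,w}\Big[\big|\|P(\bar u)\|-\sqrt n\big|+\|P(u)-P(\bar u)\|+(1-\alpha)\|P(u)\|+\tau\|w\|\Big].$$

Since $1-\alpha\le\tau\le\eta$, we have $\mathbb E_A\Xi\le3\eta+o(1)$, uniformly in $p$.

Conditioning on $\mathcal E$ raises this bound to at most $6\eta+o(1)$. Also $e^{-R}-\theta\le3\eta$ and $\overline W(\mu,\nu)=o(1)$. Part 2 follows with $10\eta$.

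**Part 3.** Fix $Q$, and let $K(g\mid f)$ be the density of the channel with respect to it. Put

$$F_g(f)=K(g\mid f)\,\mathbf 1\{K(g\mid f)\le e^{nR}\},\qquad F_{g,w}(x)=F_g(\alpha x+\tau w).$$

Let $K^\circ$ be the sub-probability kernel with density $F_g(f)$. Split $F_{g,w}$ at Hermite degree $t$. By the definition of $a$, the density of $K^\circ\tilde\nu$ at $g$ is

$$\mathbb E_w\Big[\tilde b(w)\int aF_{g,w}\,d\gamma\Big]+\mathbb E_w\Big[\tilde b(w)\,\mathbb E_u(F_{g,w})_{>t}(P(u))\Big].$$

The first term is the density of $K^\circ$ applied to the signed measure of Lemma A.5. It is therefore within $e^{-cn}$ of the density of $K^\circ\gamma$ in $L^1(Q)$.

For the second term, use $|\tilde b|\le2$. The functions $F_{g,w}$ do not depend on $A$, so Lemma A.1 applies. Conditionally on $\mathcal E$, the expected $L^1(Q)$ norm of this term is at most

$$4(2^{-t}+e^{-\eta n/2})\ \mathbb E_w\int(1+\|F_{g,w}\|_1)\,Q(dg)\le8(2^{-t}+e^{-\eta n/2}).$$

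Together with (5), this gives $\mathbb E\|K^\circ\mu-K^\circ\gamma\|\le e^{-cn}$, with $c$ independent of $K$ and $Q$.

For every event $B$,

$$K\gamma(B)-K\mu(B)\le\Pr_{f\sim\gamma,\ g\sim K(\cdot\mid f)}\{K(g\mid f)>e^{nR}\}+K^\circ\gamma(B)-K^\circ\mu(B).$$

Take the supremum over $B$, then the expectation, then the infimum over $Q$. ∎

## Appendix B: Theoretical analysis for Section 4

### B.1 Lower bounds

**Lemma B.1.** *Let $q$ be a random distribution, let $q_0$ be fixed, and let $v>0$. Suppose that $\mathbb E\,\mathrm{TV}(Kq,Kq_0)\le\beta$, and that $\mathbb E(v-\overline W(p,q))_+\le\zeta$ for every fixed $p$. Then every estimator using $D$ samples from $Kq$ satisfies*

$$\mathbb E\,\overline W(\hat p,q)\ge v-\zeta-vD\beta.$$

*Proof.* The loss $\min\{v,\overline W(\hat p,q)\}$ lies in $[0,v]$. Drawing the data from $Kq_0$ instead changes its expectation by at most $vD\beta$. After this change $\hat p$ is independent of $q$, so the expected loss is at least $v-\zeta$. ∎

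**Proof of Theorem 4.1(a).** The idea is to group directions of similar signal-to-noise ratio and to place in each group a code whose rate slightly exceeds the capacity.

The class $\mathcal F_n(L)$ is rotation invariant, so we work in an eigenbasis of $H^\top H$. Let $\lambda_i\in(0,1]$ be the eigenvalues of $(I+\sigma^{-2}H^\top H)^{-1}$. The measurement can be simulated from the observations $\sqrt{1/\lambda_i-1}\,f_i+w_i$, with independent standard Gaussians $w_i$.

Choose $\delta$ with $1/\delta$ an integer and $4\sqrt\delta\le\eta/2$. For $0\le j<1/\delta$, let

$$I_j=\{i:j\delta<\lambda_i\le(j+1)\delta\},\qquad n_j=|I_j|.$$

Retain the groups with $j\ge1$ and $n_j\ge\delta^2n$. On each retained group, take an independent random flow $\mu_j$ from Theorem 3.1, with accuracy $\delta^2$ and rate

$$R_j=\tfrac12\log\frac1{j\delta}+\delta.$$

Let $x$ have the product of these laws, with independent standard Gaussians in the other coordinates. Let $q$ be the law of $(1-\delta)x$, and let $q_0=\mathcal N(0,(1-\delta)^2I)$. By part 1 of Theorem 3.1, $\mathbb Exx^\top\preceq(1+\delta^2+\delta^3)I$. Only finitely many rates occur. Hence $q\in\mathcal F_n(L_0)$ for some $L_0=L_0(\eta)$.

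*Indistinguishability.* On a retained group, the observations can be simulated from the less noisy channel $y=\sqrt{1/(j\delta)-1}\,x+w$. Relative to $Q=\mathcal N(0,I/(j\delta))$, its log-density is

$$\frac{n_j}2\log\frac1{j\delta}+\frac{j\delta\|y\|^2-\|w\|^2}2.$$

For standard Gaussian $x$, both $j\delta\|y\|^2$ and $\|w\|^2$ are $\chi^2_{n_j}$ variables. Their tail bounds give $\omega_{R_j}\le2e^{-\delta^2n_j/8}$. Apply part 3 of Theorem 3.1 and sum over the groups. For the channel $K$ of model (1), this gives

$$\mathbb E\,\mathrm{TV}(Kq,Kq_0)\le e^{-2cn},\qquad c=c(\eta)>0.$$

*Distance.* Let $v_0^2=n^{-1}\sum_jn_je^{-2R_j}$, summed over the retained groups. Rounding each $\lambda_i$ down to $j\delta$ lowers $n^{-1}\sum_i\lambda_i$ by at most $\delta$. Discarding the small groups lowers it by at most another $\delta$. Therefore $v_0^2\ge\mathsf e_H^2-4\delta$, and $v_0\ge\mathsf e_H-2\sqrt\delta$.

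Fix $p$. Let $p_j$ be its marginal on $I_j$, rescaled by $1/(1-\delta)$, and put

$$\Xi_j=\big(e^{-R_j}-W_1(p_j,\mu_j)/\sqrt{n_j}\big)_+.$$

Jensen's inequality for the Euclidean norm gives

$$\overline W(p,q)\ge(1-\delta)\Big(\frac1n\sum_jW_1(p_j,\mu_j)^2\Big)^{1/2}\ge(1-\delta)\Big(v_0-\sum_j\Xi_j\Big).$$

By part 2 of Theorem 3.1, $\mathbb E\sum_j\Xi_j\le\delta$. Hence

$$\mathbb E(\mathsf e_H-\overline W(p,q))_+\le2\sqrt\delta+2\delta\le\eta/2.$$

Lemma B.1 gives $\mathcal R_D\ge\mathsf e_H-\eta/2-De^{-2cn}$, which proves (a) for large $n$. ∎

**Proof of Theorem 4.2.** Let $q=(G_0)_\#\mu$, and let $\mathcal Q$ be the set of its realizations. Part 3 of Theorem 3.1, applied to the channel $K(\cdot\mid G_0(\cdot))$, gives

$$\mathbb E\,\mathrm{TV}(Kq,Kq_0)\le\omega_R(K,q_0)+e^{-cn}.$$

Moreover, $\overline W(p,q)\ge\overline W((G_0^{-1})_\#p,\mu)/L'$. Apply Lemma B.1 with $v=e^{-R}/L'$ and $\zeta=\eta/L'$. ∎

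**Proof of Corollary 4.3.** Let $H_1$ consist of the first $k$ columns of $H$. A measurement of $(x,\vartheta z')$ can be simulated from $H_1x+\sigma w$. Projecting an estimate onto the first $k$ coordinates does not increase its $W_1$ error. Since $\|H_1\|^2\le2$, we have $\mathsf e_{H_1}\ge\sigma/\sqrt{\sigma^2+2}$. Apply Theorem 4.1(a) in dimension $k$. ∎

### B.2 Upper bounds

Let $\mathcal P$ be the set of laws of $F(z)$, where $z\sim\mathcal N(0,I_{2n})$, the map $F:\mathbb R^{2n}\to\mathbb R^n$ is $\Lambda$-Lipschitz, and $\mathbb E\|F(z)\|^2\le n$.

**Lemma B.2.** *For $\delta\in(0,1)$ there is a set of at most $M^2$ functions, each 1-Lipschitz and zero at the origin, with*

$$\log M\le n(2n+1)^{\lceil\Lambda^2/\delta^2\rceil}\log(3/\delta)$$

*and with the following property. If their means under $p\in\mathcal P$ are estimated with maximum error $\zeta\sqrt n$, then these estimates yield $\hat p$ with $\overline W(\hat p,p)\le9\delta+2\zeta$.*

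*Proof.* Let $t=\lceil\Lambda^2/\delta^2\rceil$. The squared Frobenius norm of $\nabla F$ is at most $n\Lambda^2$, so (F2) gives $\|F_{>t}\|_2\le\delta\sqrt n$. The low-degree parts $F-F_{>t}$ lie in a ball of radius $\sqrt n$, in a space of dimension at most $n(2n+1)^t$. Choose a maximal set of maps whose low-degree parts are $\delta\sqrt n$-separated. Their laws $p_1,\dots,p_M$ form a $3\delta$-net of $\mathcal P$ for $\overline W$, and a volume bound gives the estimate on $M$.

For each pair $p_i,p_j$, take a Kantorovich potential attaining $W_1(p_i,p_j)$. Let $\hat p$ be the net element whose means of these potentials have the smallest maximum discrepancy from the estimates. The net element nearest to $p$ has discrepancy at most $(3\delta+\zeta)\sqrt n$. Its $\overline W$-distance from $\hat p$ is therefore at most $6\delta+2\zeta$. ∎

**Proof of Theorem 4.1(b).** Take $\Lambda=L+1$ and $\delta=\eta/10$, and use empirical means. By (F1),

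$$\mathbb E\zeta\le\Lambda\sqrt{\frac{2\log(2M^2)}{nD}}\le\delta/2$$

for $D\ge n^{CL^2/\eta^2}$. Every law in $\mathcal P\supseteq\mathcal F_n(L)$ is thus learned to expected error $\eta$ from its own samples.

Put $E=(I+\sigma^{-2}H^\top H)^{-1}$. Conditionally on $f$, the Wiener reconstruction has the law of

$$(I-E)f+(E-E^2)^{1/2}z',\qquad z'\sim\gamma.$$

It is an $(L+1)$-Lipschitz image of a Gaussian, and its mean squared norm is at most $\operatorname{tr}(I-E)\le n$. Its law therefore belongs to $\mathcal P$. Its mean squared distance from $f$ is at most

$$\operatorname{tr}E^2+\operatorname{tr}(E-E^2)=n\,\mathsf e_H^2.$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 4.1(c).** Apply the pseudoinverse of $H$ and add independent Gaussian noise to obtain $y=f+\kappa w$, with $w\sim\gamma$. Use Lemma B.2 with $\Lambda=L$ and $\delta=\eta/15$.

Clip each test function $\varphi$ to the interval with endpoints $\pm(2\sqrt n/\delta-\|x\|)_+$. The result $\varphi_0$ is 1-Lipschitz and has Lebesgue $L^1$ norm at most $e^{Cn}$. It satisfies $|\varphi-\varphi_0|\le\delta\|x\|^2/\sqrt n$.

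Let $\xi$ have independent symmetric coordinates of variance at most $\delta^2$, with compactly supported characteristic function. A rescaled density proportional to $(\sin x/x)^4$ has these properties. Define $\varphi_1$ by multiplying the Fourier transform of $\varphi_0$ by the characteristic function of $\xi$ and by $e^{\kappa^2\|\cdot\|^2/2}$. The product is supported in a cube of constant side length, so $\|\varphi_1\|_\infty\le e^{Cn}$. Moreover,

$$\mathbb E\varphi_1(y)=\mathbb E\varphi_0(f+\xi),$$

which is within $2\delta\sqrt n$ of $\mathbb E\varphi(f)$.

Use the empirical means of $\varphi_1(y)$ as the estimates. Since $\log M$ is polynomial in $n$, Hoeffding's inequality gives $\mathbb E\zeta\le3\delta$ for $D\ge e^{C'n}$. The expected error is then at most $15\delta=\eta$. ∎
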